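# The Cost of Dimension for Neural Networks on Modulation Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shallow networks with time-frequency localized units approximate functions in Feichtinger's algebra $M^1(\mathbf R^d)$ at the rate $N^{-1/2}$ in every dimension. However, Lieb's inequality gives $\|f\|_{M^1}\ge 2^d\|f\|_{L^2}$ for all $f$, so the underlying $L^2(\mathbf R^d)$ estimate is empty below $4^d$ neurons. We determine the true cost of the dimension. Let the spatial window be Gaussian, let $1\le p<2$, and normalize the weighted $M^p$ norm so that the window has norm of order one. The width needed for Sobolev accuracy $\varepsilon$ on the unit ball then satisfies

$$\log N(\varepsilon,d)\asymp \log\frac1\varepsilon\cdot\log\Big(2+\frac{d}{\log(1/\varepsilon)}\Big),$$

with constants independent of $d$ and $\varepsilon$. For the $L^2$ error we also find the leading constant as $d\to\infty$: when $p=1$, the width is $d^{\,2\log_2(1/\varepsilon)+O(1)}$. The lower bounds hold for every activation and for unrestricted weights. The upper bounds follow from an inverse theorem for Lieb's inequality with polynomial, dimension-free bounds.

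## 1. Introduction

Since the work of Barron [4], the success of shallow networks in high dimension has been explained by estimates of the form $\|f-f_N\|\le N^{-1/2}\|f\|_X$. The exponent does not depend on the dimension $d$. Such an estimate overcomes the curse of dimensionality only if $\|f\|_X$ is also of moderate size.

Modulation spaces [9, 14] have been proposed as a phase-space choice of $X$. They are defined by integrability of the short-time Fourier transform (STFT) $V_\phi f$. Gröchenig and Samarah [15] related them to nonlinear approximation, and Parhi and Unser [24] obtained rates for Wilson bases that stay at least as fast as $N^{-1/2}$ in every dimension. Abdeljawad and Cordero [2] introduced *modulation networks*, with units

$$x\mapsto \sigma(\eta\cdot x+b)\,\varphi(\eta\cdot x+b-t)\,\phi(x-y),\tag{1.1}$$

where $\sigma$ is an activation and $\varphi,\phi$ are windows. They proved the rate $N^{-1/2}$ in Sobolev norms. The approach has since been extended to chirped dictionaries [1, 18].

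The network estimates of [2] come from sampling the inversion formula for the STFT. On $L^2(\mathbf R^d)$, with $\|\phi\|_2=1$, such sampling gives the error bound $N^{-1/2}\|V_\phi f\|_{L^1}$. Lieb's uncertainty inequality [21] states that

$$\|V_\phi f\|_{L^p}\ge (2/p)^{d/p}\|f\|_2\|\phi\|_2,\qquad 1\le p\le2.\tag{1.2}$$

Hence, for every target and every window, the bound is no better than the error of the zero network until $N>4^d$.

It is therefore natural to divide the modulation norm by the constant in (1.2). With $g(x)=2^{d/4}e^{-\pi|x|^2}$, put

$$[f]_p=(p/2)^{d/p}\|V_gf\|_{L^p}.$$

Then $[g]_p=1$, and $[f]_p$ does not change when $f$ is tensored with a Gaussian in further variables. Three questions arise.

1. Do modulation networks still avoid the curse of dimensionality on the unit ball of $[\,\cdot\,]_p$?
2. How does the necessary width depend jointly on the dimension and the accuracy?
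3. What do the functions with $[f]_p\le K\|f\|_2$ look like when $d$ is much larger than $K$?

A better integral representation cannot answer the first question. For the $d$-fold tensor power $f$ of the first Hermite function, $[f]_1=(\pi/2)^{d/2}$ and $\|V_gf\|_\infty=e^{-d/2}$. So every representation of $f$ by Gaussian atoms has total mass at least $e^{d/2}$, which is exponentially larger than $[f]_1$. A related exponential loss in Fock space duality was studied by Gryc and Kemp [17].

As for the third question, Frank, Nicola and Tilli [10], building on Gómez, Guerra, Ramos and Tilli [12], proved that $f$ is close to a single Gaussian atom when $K$ is close to $1$. We know of no earlier description for general $K$ that is uniform in $d$.

### 1.1 Main Contributions

We answer all three questions for $1\le p<2$ and the Gaussian spatial window $\phi=g$. Up to a dilation, this is the window used in the experiments of [2].

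**1. An Inverse Theorem for Lieb's Inequality.** Theorem 6 shows that every $f$ with $[f]_p\le1$ is within $L^2$ distance $\varepsilon$ of a sum

$$\sum_{j=1}^{J}e^{2\pi i\xi_j\cdot x}P_j(x)\,g(x-y_j),\qquad J\le(2/\varepsilon)^{C},\quad \deg P_j\le C\log(2/\varepsilon),$$

where $C$ depends only on $p$. A converse holds with polynomial losses. In form, this is a phase-space analogue of the polynomial Freiman–Ruzsa theorem [13].

**2. The Complexity in All Dimensions.** Theorem 11 proves the two-sided formula of the abstract for the networks (1.1). In particular, $d^{O(\log(1/\varepsilon))}$ neurons suffice, whereas sampling requires $4^d\varepsilon^{-2}$. No bound polynomial in both $d$ and $1/\varepsilon$ is possible. In the terminology of [11], the problem is quasi-polynomially but not polynomially tractable.

**3. The Sharp Law for Polynomial Width.** Theorem 13 shows that, as $d\to\infty$, the worst $L^2$ error with $d^a$ units is comparable to $(p/2)^{a/2}$, uniformly in $a>0$. On Feichtinger's algebra, each additional factor $d$ in the width thus gains a factor $\sqrt2$ in accuracy.

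### 1.2 Organization of Paper

Section 2 fixes the spaces and dictionaries. Section 3 proves the inverse theorem and a sharp asymptotic refinement. Section 4 deduces the network estimates and proves the lower bounds. Appendix A contains the proof of an auxiliary entropy lemma.

## 2. Preliminaries

**Notations.** Throughout, $1\le p<2$ and $\lambda=2/p\in(1,2]$. Positive constants $c,C$ may depend on $p$, on the smoothness indices $n,s$, and on the profile $\psi$ of Section 2.3. They never depend on $d$, $f$, $N$ or $\varepsilon$.

### 2.1 The Short-Time Fourier Transform

Let $\pi(y,\xi)f(x)=e^{2\pi i\xi\cdot x}f(x-y)$ and $V_gf(y,\xi)=(f,\pi(y,\xi)g)$. We identify $(y,\xi)$ with $z=\sqrt\pi(y-i\xi)\in\mathbf C^d$. Integrals, densities and entropies on $\mathbf C^d$ refer to the measure $dy\,d\xi$. Put

$$\gamma_t(z)=t^{-d}e^{-|z|^2/t},\qquad \gamma=\gamma_1,\qquad G_w(z)=e^{-|z-w|^2/2}.$$

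Both $\gamma_t$ and $G_w^2$ are probability densities. We write $Z$ for a random vector with density $\gamma$, independent of all others. Each moment of $|Z|^2/d$ is bounded uniformly in $d$.

The Bargmann transform $f\mapsto F$ is unitary from $L^2(\mathbf R^d)$ onto the Fock space $\mathcal F$ of entire functions in $L^2(\gamma)$; see [14, Section 3.4]. It respects tensor products and real rotations, and

$$|V_gf(z)|=|F(z)|e^{-|z|^2/2}.$$

It maps the Hermite basis to the monomials $z^\alpha/\sqrt{\alpha!}$. Thus polynomials of degree at most $l$ correspond to the functions $Pg$ with $\deg P\le l$, which we call *Hermite expansions of degree at most $l$*. Up to a unimodular factor, $\pi(w)$ corresponds to

$$U_wF(z)=F(z-w)\,e^{\bar w\cdot z-|w|^2/2}.$$

This formula defines a unitary operator on all of $L^2(\gamma)$, with inverse $U_{-w}$.

We identify $f$ with $F$ when convenient and write $\|F\|$ for the norm of $\mathcal F$. The projections onto the indicated homogeneous degrees are denoted by $\Pi_l$, $\Pi_{\le l}$ and $\Pi_{>l}$.

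### 2.2 Function Spaces

The frequencies of $g$ have size about $\sqrt d$. We therefore use the weight $m_s(y,\xi)=m_s(\xi)=(1+|\xi|^2/d)^{s/2}$, $s\ge0$, and set

$$[f]_{p,s}=(p/2)^{d/p}\|m_sV_gf\|_{L^p}=\|m_sF\|_{L^p(\gamma_\lambda)},\qquad \|f\|_{\mathcal H^s}=\|m_s\hat f\|_2 .$$

These are norms on $M^p_{1\otimes v_s}(\mathbf R^d)$ and $W^{s,2}(\mathbf R^d)$, where $v_s(\xi)=(1+|\xi|^2)^{s/2}$. In both, $g$ has norm of order one. Since $m_s\le v_s\le d^{s/2}m_s$, returning to the usual weight costs only a power of $d$.

The norm $[f]_p=[f]_{p,0}$ is invariant under time-frequency shifts. We use the theorem of Janson [19] and Carlen [5] in the form

$$\|f\|_2\le[f]_q\le[f]_p,\qquad 1\le p\le q\le2.\tag{2.1}$$

**Lemma 1.** *Let $F$ be a polynomial of degree at most $l$, where $l\ge1$, with $\|F\|=1$. Then*

$$[F]_p\le\lambda^{l/2},\qquad [F]_{p,s}\le C\lambda^{l/2},\qquad \log[F]_{p,s}\le C_1\,d\log(1+l/d).$$

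*Proof.* For $t\ge1$ we have $\|F\|_{L^2(\gamma_t)}\le t^{l/2}$, which gives the first bound.

Let $1<t\le\lambda$, $r=\lambda/(\lambda-1)$ and $t'=(\lambda-1)t/(t-1)\ge\lambda$. Then $\gamma_\lambda^r\gamma_t^{1-r}\le(t'/\lambda)^d\gamma_{t'}$. Hölder's inequality with exponents $\lambda$ and $r$ gives

$$[F]_{p,s}\le t^{l/2}(t'/\lambda)^{d/(pr)}\|m_s\|_{L^{pr}(\gamma_{t'})}\le Ct^{l/2}(t'/\lambda)^{(d+s)/2}.$$

The choice $t=\lambda$ proves the second bound, and the third when $l\le d$. For $l>d$ take $t=1+(\lambda-1)d/l$. Then $t^{l/2}\le e^{d/2}$ and $t'/\lambda\le l/d$. ∎

### 2.3 Variation Space and Maurey's Sampling Result

Fix an integer $n\ge0$ and write $\psi=\sigma\,\varphi(\cdot-t)$. We assume only that $\psi$ is nonzero and that its weak derivatives satisfy

$$|\psi^{(j)}(x)|\le C(1+x^2)^{-1},\qquad 0\le j\le n.\tag{2.2}$$

This follows from the hypotheses of [2]. It also holds for the ReLU with a Gaussian $\varphi$ when $n\le1$. The modulation dictionary and the Gabor dictionary are

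$$\mathbb D=\{\psi(\eta\cdot x+b)\,g(x-y):\ \eta,y\in\mathbf R^d,\ b\in\mathbf R\},\qquad \mathbb G=\{\pi(w)g:\ w\in\mathbf C^d\}.$$

For a dictionary $\mathbb A$, let $\Sigma_N(\mathbb A)$ be the set of complex linear combinations of $N$ of its elements. In a Hilbert space, the variation norm $\|\cdot\|_{\mathcal K(\mathbb A)}$ is the gauge of the closed absolutely convex hull of the normalized elements of $\mathbb A$. We form $\mathcal K(\mathbb G)$ in $L^2$ and $\mathcal K(\mathbb D)$ in $\mathcal H^n$. Maurey's lemma [25, 4] states that

$$\operatorname{dist}(f,\Sigma_N(\mathbb A))\le N^{-1/2}\|f\|_{\mathcal K(\mathbb A)}.\tag{2.3}$$

**Lemma 2.**

*(i) A polynomial $F$ of degree at most $l$ satisfies $\|F\|_{\mathcal K(\mathbb G)}\le e^{l/2}\binom{d+l}{l}^{1/2}\|F\|$.*

*(ii) If $P_1,\dots,P_r$ are homogeneous of positive degrees with sum $l$, then*

$$\|P_1\cdots P_r\|_{\mathcal K(\mathbb G)}\le e^{l^2/2}\,d^{(l-r)/2}\prod_j\|P_j\|.$$

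*Proof.* (i) In one variable, the average over $\theta$ of $e^{ik\theta}U_{\sqrt k e^{i\theta}}1$ equals $e^{-k/2}k^{k/2}z^k/k!$. Taking tensor products, $z^\alpha/\sqrt{\alpha!}$ has variation norm at most $e^{|\alpha|/2}$. Now apply the Cauchy–Schwarz inequality.

(ii) Let $P$ be homogeneous of degree $k$. Assign each of its monomials to one divisor of degree $k-1$. This gives $P=\sum_{|\alpha|=k-1}z^\alpha\ell_\alpha$, with linear forms satisfying $\sum\|\ell_\alpha\|^2\le\|P\|^2$. Hence $\sum\|\ell_\alpha\|\le d^{(k-1)/2}\|P\|$.

It remains to treat a product $\ell_1\cdots\ell_l$ of unit linear forms. It is the average of $e^{-i\sum\theta_j}\exp(\sum e^{i\theta_j}\ell_j)$ over the torus. Each exponential has the form $e^{|w|^2/2}U_w1$ with $|w|\le l$. ∎

## 3. Structure Results for Modulation Spaces

In this section we first cover most of the spectrogram by a few Gaussians. We then turn this pointwise information into a decomposition of the function. We write $u=|V_gf|$, and $h$ for differential entropy.

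**Lemma 3.** *Let $X$ have a bounded, compactly supported density $\varrho$ on $\mathbf C^d$, and put*

$$\Phi(t)=(1+t)\big(h(X+\sqrt tZ)-h(\sqrt{1+t}\,Z)\big),\qquad t\ge0.$$

*Then $\Phi$ is nondecreasing. For $0<T\le1$ there is $w\in\mathbf C^d$ with*

$$\int\sqrt\varrho\;G_w\ge\exp\big(-64\,T^{-3}(\Phi(T)-\Phi(0))\big).$$

This lemma is only a tool, and it is proved in Appendix A. The principle behind it is due to Eldan, Lehec and Shenfeld [8]: a small logarithmic Sobolev deficit forces proximity to Gaussian mixtures, and this can be seen by differentiating the entropy twice.

We combine the lemma with an entropy form of Janson's subharmonicity argument [19]. The advantage of that form is that it applies to every restriction of the spectrogram.

**Proposition 4.**

*(i) For $s\ge0$, $\|f\|_{\mathcal H^s}\le2^{s+1/2}[f]_{p,s}$.*

*(ii) There is $\kappa=\kappa(p)$ with the following property. If $[f]_p\le1$ and $E$ is a bounded Borel set with $\beta=\int_Eu^2>0$, then $\int_EuG_w\ge\beta^\kappa$ for some $w$.*

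*Proof.* Let $E$ be bounded with $\beta_s=\int_E(m_su)^2>0$. Let $X$ have density $\mathbf 1_E(m_su)^2/\beta_s$, and put $T=\lambda-1$ and $Y=X+\sqrt TZ$. Note that $h(\sqrt tZ)=d\log(et)$.

Jensen's inequality gives $\log\int(m_su)^p\ge p\,\mathbb E\log(m_su)(Y)+h(Y)$. Multiplying by $\lambda$, we obtain

$$2\log[f]_{p,s}\ge\mathbb E\log(m_su)^2(Y)+\Phi(T)+\lambda d.\tag{3.1}$$

Since $\log|F|$ is plurisubharmonic, $\mathbb E\log u^2(x+\sqrt TZ)\ge\log u^2(x)-Td$. Peetre's inequality and $\mathbb E\log m_s(\sqrt TZ)\le\frac s2\log2$ give $\mathbb E\log m_s^2(x+\sqrt TZ)\ge\log m_s^2(x)-s\log4$. Also,

$$\mathbb E\log(m_su)^2(X)=\log\beta_s-h(X)=\log\beta_s-\Phi(0)-d.$$

When these are inserted into (3.1), all terms proportional to $d$ cancel:

$$0\le\Phi(T)-\Phi(0)\le\log\big(4^s[f]_{p,s}^2/\beta_s\big).\tag{3.2}$$

Exhausting $\mathbf C^d$ by bounded sets gives $\int(m_su)^2\le4^s[f]_{p,s}^2$. By Plancherel's theorem,

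$$\int(m_su)^2=\iint|\hat f(\omega)|^2\,m_s(\omega+\zeta)^2\,|\hat g(\zeta)|^2\,d\zeta\,d\omega\ge\tfrac12\|f\|_{\mathcal H^s}^2,$$

because $|\omega+\zeta|\ge|\omega|$ when $\omega\cdot\zeta\ge0$. This proves (i).

For (ii), take $s=0$ in (3.2) and apply Lemma 3. We get $\kappa=\frac12+64T^{-3}$. ∎

**Corollary 5.** *Let $[f]_p\le1$, $0<\beta<1$ and $L=2\beta^{-\kappa}$. There are $J\le L^2$ points $w_j$ such that the sets $S_j=\{u\le LG_{w_j}\}$ satisfy*

$$\int_{\mathbf C^d\setminus\bigcup S_j}u^2\le\beta.$$

*Proof.* Recall that $\int u^2\le1$. Suppose the part not yet covered has $u^2$-mass greater than $\beta$. Choose a bounded subset $E$ of it with mass at least $\beta$. By Proposition 4, $\int_EuG_w\ge2/L$ for some $w$.

Let $S=\{u\le LG_w\}$. Outside $S$ we have $uG_w\le u^2/L$, so $\int_{E\cap S}uG_w\ge1/L$. The Cauchy–Schwarz inequality gives $\int_{E\cap S}u^2\ge L^{-2}$. Thus each step covers new mass at least $L^{-2}$, and the process stops within $L^2$ steps. ∎

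Cutting $F$ along these sets would destroy analyticity. We double the variables instead, cut in the first copy and keep analyticity in the second. The isometry we use is the beam splitter of quantum optics, which also underlies the Hankel forms of [20].

**Theorem 6 (Inverse Theorem for Lieb's Inequality).** *There is $C=C(p)$ with the following property. Let $d\ge1$, $[f]_p\le1$ and $0<\varepsilon<1$. Then there are $J\le(2/\varepsilon)^C$ points $w_j$ and Hermite expansions $f_j$ of degree at most $C\log(2/\varepsilon)$ such that*

$$\Big\|f-\sum_{j=1}^J\pi(w_j)f_j\Big\|_2\le\varepsilon,\qquad\sum_{j=1}^J\|f_j\|_2^2\le\|f\|_2^2.$$

*Proof.* Apply Corollary 5 with $\beta=\varepsilon^2/12$. If $J=0$, then $\|f\|_2\le\varepsilon$ and we are done. Otherwise partition $\mathbf C^d$ into the Voronoi cells $\Omega_j$ of the points $w_j$.

*Step 1: Localization.* Define an isometry $\mathcal I:\mathcal F\to L^2(\gamma\otimes\gamma)$ by

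$$\mathcal IF(z,z')=F\big((z+z')/\sqrt2\big).$$

With $\mathcal U_j=U_{w_j/\sqrt2}\otimes U_{w_j/\sqrt2}$, we have $\mathcal IU_{w_j}=\mathcal U_j\mathcal I$, and hence $\mathcal I^*\mathcal U_j=U_{w_j}\mathcal I^*$. Put $F_j=U_{-w_j}F$ and $\chi_j(z)=\mathbf 1_{\Omega_j}(w_j+\sqrt2z)$. Then

$$\mathcal U_j(\chi_j\mathcal IF_j)=\mathbf 1_{\Omega_j}(\sqrt2z)\,\mathcal IF.$$

These functions have disjoint supports and sum to $\mathcal IF$.

Write $\mathcal IF_j=T_j+R_j$, where $T_j$ is the Taylor polynomial of degree $k$ in the variable $z'$. The integer $k$ is chosen below. For each fixed $z$, the two terms are orthogonal in $z'$. Since $\chi_j$ depends only on $z$, we obtain $\sum_j\|\chi_jT_j\|^2\le\|F\|^2$. Applying $\mathcal I^*$ gives

$$\Big\|F-\sum_jU_{w_j}\mathcal I^*(\chi_jT_j)\Big\|^2\le\sum_j\|\chi_jR_j\|^2.\tag{3.3}$$

*Step 2: The remainder in $L^1$.* Let $r=\sqrt{2\lambda-1}>1$. For $|\zeta|=r$, the vector $(z+\zeta z')/\sqrt2$ has density $\gamma_\lambda$. Hence $F_j((z+\zeta z')/\sqrt2)$ has $L^1(\gamma\otimes\gamma)$ norm at most $[F_j]_p\le1$. Cauchy's formula in $\zeta$ gives

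$$\|R_j\|_{L^1}\le\sum_{i>k}r^{-i}=\frac{r^{-k}}{r-1}.$$

For a threshold $L'>L$, let $b_j$ be the $L^2$ norm of $\chi_j\mathcal IF_j$ on the set $\{|\mathcal IF_j|>L'\}$. By orthogonality,

$$\|\chi_jR_j\|^2=(\chi_j\mathcal IF_j,R_j)\le L'\|R_j\|_{L^1}+b_j\|\chi_jR_j\|.$$

Therefore

$$\|\chi_jR_j\|^2\le \frac{2L'r^{-k}}{r-1}+b_j^2.\tag{3.4}$$

*Step 3: Large values.* The variables $x=w_j+(z+z')/\sqrt2$ and $Z=(z-z')/\sqrt2$ are independent, with densities $G_{w_j}^2$ and $\gamma$. Moreover, $w_j+\sqrt2z=x+Z$ and $|\mathcal IF_j|=u(x)/G_{w_j}(x)$. Thus

$$b_j^2=\int_{\{u>L'G_{w_j}\}}u(x)^2\;\mathbb P(x+Z\in\Omega_j).$$

The complement of $\bigcup S_i$ contributes at most $\beta$ to $\sum_jb_j^2$.

Fix $i$ and $j$. Let $X$ have density $G_{w_i}^2$, and put $\ell=\log(G_{w_i}/G_{w_j})$. Since $u\le LG_{w_i}$ on $S_i$ and $\ell\le0$ on $\Omega_j$, the contribution of $S_i$ to $b_j^2$ is at most

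$$L^2\,\mathbb P\big(\ell(X)>\log(L'/L),\ \ell(X+Z)\le0\big).$$

With $D=|w_i-w_j|$, the variables $\ell(X)$ and $\ell(X+Z)-\ell(X)$ are independent and normal. Their means are $D^2/2$ and $0$, and both have variance $D^2/2$. Consequently

$$\mathbb E\exp\big(\tfrac14\ell(X)-\tfrac12\ell(X+Z)\big)=e^{-3D^2/64}\le1.$$

By Markov's inequality the probability above is at most $(L/L')^{1/4}$, whatever the value of $D$. Hence

$$\sum_jb_j^2\le\beta+J^2L^2(L/L')^{1/4}.$$

Take $L'=L(J^2L^2/\beta)^4$, and take the least $k\geq 0$ with $2JL'r^{-k}/(r-1)\le\beta$. Then $k\le C\log(2/\varepsilon)$. By (3.4), the right side of (3.3) is at most $3\beta=\varepsilon^2/4$.

*Step 4: The degree.* If $P$ is homogeneous of degree $i$, then $\|P(az+bz')\|^2=(|a|^2+|b|^2)^i\|P\|^2$. So the part of $\mathcal IP$ of degree at most $k$ in $z'$ has squared norm

$$2^{-i}\sum_{q\le k}\binom iq\|P\|^2\le2^k(3/4)^i\|P\|^2.$$

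These parts are orthogonal for different $i$. By duality,

$$\|\Pi_{>l}\mathcal I^*(\chi_jT_j)\|\le2^{k/2}(3/4)^{l/2}\|\chi_jT_j\|.$$

Choose $l\le C\log(2/\varepsilon)$ with $\sqrt J\,2^{k/2}(3/4)^{l/2}\le\varepsilon/2$. The polynomials $\Pi_{\le l}\mathcal I^*(\chi_jT_j)$, multiplied by unimodular constants, are then the Bargmann transforms of the required $f_j$. ∎

**Remark 7.** Conversely, by Lemma 1, every sum of the kind produced in Theorem 6 has $[\,\cdot\,]_p$ norm at most $\sqrt J\lambda^{l/2}\le(2/\varepsilon)^{C'}$. The theorem therefore characterizes approximability by functions of moderate modulation norm, up to polynomial losses that do not depend on $d$.

The next result identifies the exact rate at which powers of $d$ can be traded for accuracy. Its second step is a holomorphic version of the decomposition of Gaussian polynomials by De and Servedio [6], together with the contraction criterion of Nualart and Peccati [23]. We prove the version that we need.

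**Theorem 8 (Sharp Decomposition).** *Let $\nu\ge0$ be an integer and $\varepsilon>0$. There is $A=A(p,\nu,\varepsilon)$ such that, in every dimension $d$, every $f$ with $[f]_p\le1$ admits a function $H$ with*

$$\|H\|_{\mathcal K(\mathbb G)}\le A\,d^{\nu/2},\qquad\|f-H\|_2\le\lambda^{-(\nu+1)/2}+\varepsilon.$$

*Proof.* By (2.1), the case $p=1$ follows from the case of $p>1$ close to $1$. Assume $p>1$.

If the statement fails, choose for each $i\in\mathbf N$ a counterexample $F_i$ for $A=i$, in some dimension $d_i$. Fix a free ultrafilter on $\mathbf N$ and write $\lim$ for limits along it. Let $\mathfrak H$ be the Hilbert ultraproduct of the Fock spaces. It consists of bounded sequences modulo null sequences, with norm $\lim\|\cdot\|$. We use the following closed subspaces.

- $\mathfrak H_l$ consists of the sequences of homogeneous polynomials of degree $l$, and $\mathfrak P=\bigoplus_{l\ge0}\mathfrak H_l$.
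- $\mathfrak A$ is the closure of the set of bounded sequences $(H_i)$ with $\|H_i\|_{\mathcal K(\mathbb G)}=O(d_i^{\nu/2})$.

Every sequence $\mathbf w=(w_i)$ induces a unitary operator $U_{\mathbf w}$ on $\mathfrak H$ that preserves $\mathfrak A$. For a contradiction, it suffices to show that $\mathbf F=(F_i)$ satisfies

$$\operatorname{dist}(\mathbf F,\mathfrak A)\le\lambda^{-(\nu+1)/2}.\tag{3.5}$$

*Step 1: Separated centers.* After a unitary change of variables, $U_w$ acts on one coordinate only. From the one-variable case we get two facts, uniformly in the dimension. First, $\|\Pi_{>k}U_w\Pi_{\le l}\|\to0$ as $k\to\infty$, uniformly for bounded $w$. Second, $\|\Pi_{\le l}U_w\Pi_{\le l}\|\to0$ as $|w|\to\infty$. Hence $U_{\mathbf w}\mathfrak P$ and $U_{\mathbf w'}\mathfrak P$ coincide if $\lim|w_i-w_i'|<\infty$, and are orthogonal otherwise.

Apply Theorem 6 to each $F_i$ with a fixed accuracy $\delta$. The number of centers and the degrees are bounded independently of $i$. Keeping one sequence of centers from each class, we obtain finitely many sequences $\mathbf w^j$, at infinite mutual distance, with

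$$\Big\|\mathbf F-\sum_jU_{\mathbf w^j}\mathbf B^j\Big\|\le\delta.\tag{3.6}$$

Here $\mathbf B^j$ is the orthogonal projection of $U_{-\mathbf w^j}\mathbf F$ onto $\mathfrak P$.

*Step 2: One center.* We claim that every bounded sequence $\mathbf Q=(Q_i)$ of polynomials of bounded degree satisfies

$$\operatorname{dist}(\mathbf Q,\mathfrak A\cap\mathfrak P)\le\lambda^{-(\nu+1)/2}\lim[Q_i]_p.\tag{3.7}$$

A homogeneous polynomial $P$ of degree $l$ is given by a symmetric tensor $T_P$, and $\|P\|^2=l!\|T_P\|_{\rm HS}^2$. In particular, multiplication $\mathfrak H_a\times\mathfrak H_b\to\mathfrak H_{a+b}$ is continuous.

Call $\mathbf P\in\mathfrak H_l$, $l\ge1$, *primitive* if it is orthogonal to $\mathfrak H_a\mathfrak H_{l-a}$ for all $0<a<l$. Since $(P,RS)=l!\,(T_P,T_R\otimes T_S)$, this means that every flattening of $T_{P_i}$ into a matrix, with $a$ row slots and $l-a$ column slots, has operator norm with limit zero.

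By induction on $l$, products of primitive elements span a dense subspace of $\mathfrak H_l$. Both sides of (3.7) are continuous in bounded degree, by Lemma 1. We may therefore assume that

$$\mathbf Q=\Gamma(\mathbf P^1,\dots,\mathbf P^r),\qquad\Gamma(\zeta)=\sum_\alpha c_\alpha\zeta^\alpha,$$

where $\Gamma$ is a fixed polynomial and the $\mathbf P^j$ are orthonormal primitive elements of degrees $l_j$.

The vector $(P_i^1(Z),\dots,P_i^r(Z))$ converges in moments to a standard complex Gaussian vector in $\mathbf C^r$. To see this, use Wick's formula. A mixed moment is a finite sum of complete contractions, in which each slot of a tensor is matched with a slot of a conjugated tensor.

Suppose a contraction has a connected component with more than two tensors. Then some two tensors share at least one slot, but not all the slots of one of them. Their partial contraction has Hilbert–Schmidt norm with limit zero, by the flattening bound. Contracting two tensors never increases the product of their Hilbert–Schmidt norms, so the whole term has limit zero. The remaining terms pair whole tensors, and they give exactly the Gaussian moments.

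Convergence of moments implies convergence in law and uniform integrability. Put $e(\alpha)=\sum_j\alpha_j(l_j-1)$ and $\widetilde\Gamma(\zeta)=\sum_\alpha\lambda^{e(\alpha)/2}c_\alpha\zeta^\alpha$. Since $P_i^j(\sqrt\lambda Z)=\lambda^{l_j/2}P_i^j(Z)$, inequality (2.1) in dimension $r$ gives

$$\lim[Q_i]_p^2=[\widetilde\Gamma]_p^2\ge\|\widetilde\Gamma\|^2=\sum_\alpha\lambda^{e(\alpha)}\alpha!\,|c_\alpha|^2.$$

By Lemma 2(ii), the terms of $\mathbf Q$ with $e(\alpha)\le\nu$ lie in $\mathfrak A\cap\mathfrak P$. The sum of the other terms has squared norm $\sum_{e(\alpha)\ge\nu+1}\alpha!|c_\alpha|^2$. This proves (3.7).

*Step 3: The norm splits between the centers.* Let $\mathcal T_k$ average the rotations $z\mapsto e^{i\theta}z$ against the Fejér kernel. It is a contraction on $L^1(\gamma_\lambda)$ and on $L^p(\gamma_\lambda)$, and it equals $\sum_{l<k}(1-l/k)\Pi_l$ on entire functions. Put

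$$F_i^j=U_{-w_i^j}F_i,\qquad Q_i^j=\mathcal T_kF_i^j.$$

Then $\mathbf Q^j\to\mathbf B^j$ as $k\to\infty$. We show that, for each $k$,

$$\sum_j\lim[Q_i^j]_p^p\le1.\tag{3.8}$$

Split $F_i^j$ into the parts where its modulus is at most $L$ and greater than $L$. Let $a_{ij}$ be the $L^p(\gamma_\lambda)$ norm of the first part. The second part has $L^1(\gamma_\lambda)$ norm at most $\vartheta^2$, where $\vartheta=L^{(1-p)/2}$. Its image under $\mathcal T_k$ therefore has modulus at most $\vartheta$ outside a set of $\gamma_\lambda$-measure at most $\vartheta$. On that set we use Hölder's inequality and $\|Q_i^j\|_{L^2(\gamma_\lambda)}\le\lambda^{k/2}$. This gives

$$[Q_i^j]_p\le a_{ij}+\vartheta+\lambda^{k/2}\vartheta^{1/p-1/2}.$$

With $u_i=|F_i|e^{-|z|^2/2}$ and $S_{ij}=\{u_i\le LG_{w_i^j}\}$, we have $a_{ij}^p=\lambda^{-d_i}\int_{S_{ij}}u_i^p$. For $j\ne j'$,

$$\lambda^{-d_i}\int_{S_{ij}\cap S_{ij'}}u_i^p\le L^p\lambda^{-d_i}\int\big(G_{w_i^j}G_{w_i^{j'}}\big)^{p/2}=L^pe^{-|w_i^j-w_i^{j'}|^2/(4\lambda)},$$

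which has limit zero. Hence $\sum_j\lim a_{ij}^p\le1$. Letting $L\to\infty$ proves (3.8).

Finally, apply (3.7) to each $\mathbf Q^j$. After shifting back, the errors lie in the mutually orthogonal spaces $U_{\mathbf w^j}\mathfrak P$. By (3.8) and $p<2$, their sum has norm at most $\lambda^{-(\nu+1)/2}$. Letting $k\to\infty$, and then $\delta\to0$ in (3.6), proves (3.5). ∎

## 4. Convergence Rates Uniform in the Dimension

Fix $s>n$. The quantities of interest are

$$E_N(d)=\sup_{[f]_{p,s}\le1}\ \inf_{f_N\in\Sigma_N(\mathbb D)}\|f-f_N\|_{\mathcal H^n},\qquad N(\varepsilon,d)=\min\{N\ge1:E_N(d)\le\varepsilon\}.$$

We pass from Gabor atoms to neurons by the phase identity used in [2].

**Lemma 9.** *Let $\theta=\min(s-n,2)$, $R\ge1$, $[f]_{p,s}\le1$ and $H\in\mathcal K(\mathbb G)$. Then*

$$\inf_{f_N\in\Sigma_N(\mathbb D)}\|f-f_N\|_{\mathcal H^n}\le CR^{-\theta}+C'R^n\|f-H\|_2+C(dR^2)^{1+n/2}N^{-1/2}\|H\|_{\mathcal K(\mathbb G)}.$$

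*If $n=0$, one may take $C'=1$.*

*Proof.* Choose $\tau\ne0$ with $\hat\psi(\tau)\ne0$. Then

$$e^{2\pi i\xi\cdot x}g(x)=\hat\psi(\tau)^{-1}\int_{\mathbf R}\psi(\xi\cdot x/\tau+b)\,g(x)\,e^{-2\pi ib\tau}\,db.$$

Rotate $\xi$ onto the first axis and use $m_n(\omega)\le v_n(\omega_1)\,m_n(0,\omega_2,\dots,\omega_d)$. The $\mathcal H^n$ norm of the integrand is then at most

$$C\big\|\psi(|\xi|x_1/\tau+b)e^{-\pi x_1^2}\big\|_{W^{n,2}(\mathbf R)}\le C\,v_{n+2}(\xi)(1+b^2)^{-1},$$

by (2.2) and Peetre's inequality. Since $\mathbb D$ is translation invariant,

$$\|\pi(y,\xi)g\|_{\mathcal K(\mathbb D)}\le Cv_{n+2}(\xi).\tag{4.1}$$

Let $a=(dR^2)^{-1}$, and let $S$ be the Fourier multiplier $e^{-\pi a|\omega|^2}$. With $\xi'=\xi/(1+a)$,

$$a|\omega|^2+|\omega-\xi|^2=\frac a{1+a}|\xi|^2+a|\omega-\xi'|^2+|\omega-\xi'|^2.$$

Hence $S\pi(y,\xi)g$ is $e^{-\pi a|\xi|^2/(1+a)}$ times the convolution of $\pi(y,\xi')g$ with a complex measure of total variation one. By (4.1), its variation norm is at most $Ca^{-1-n/2}$, for all $y$ and $\xi$. It follows that

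$$\|SH\|_{\mathcal K(\mathbb D)}\le Ca^{-1-n/2}\|H\|_{\mathcal K(\mathbb G)}.$$

Next, $\|S\|_{L^2\to\mathcal H^n}\le C'R^n$, with $C'=1$ when $n=0$. Finally, $1-e^{-\pi a|\omega|^2}\le\pi R^{-\theta}m_\theta(\omega)$, so Proposition 4(i) gives $\|f-Sf\|_{\mathcal H^n}\le CR^{-\theta}$. Write $f=(f-Sf)+S(f-H)+SH$ and apply (2.3) to the last term. ∎

For the lower bounds we enlarge the class of networks. Let $\mathcal R_N$ be the set of sums of $N$ square-integrable functions of the form $\Psi(\eta\cdot x)g(x-y)$. The measurable profile $\Psi$ is arbitrary and may differ from term to term. This class contains $\Sigma_N(\mathbb G)$, and it contains $\Sigma_N(\mathbb D)$ for every activation.

We count sign patterns, as Maiorov [22] did for ridge functions. Warren's theorem [27] states that $D$ real polynomials of degree at most $q$ in $P\le D$ variables have at most $(4eqD/P)^P$ strict sign patterns. The same bound holds if zero is counted as positive, as one sees by adding a small constant to each polynomial.

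**Lemma 10.** *There is an absolute constant $c_0>0$ with the following property. Let $l\ge1$ and $D=\binom{d+l}l$, and suppose that*

$$1\le N\le\frac{c_0D}{(d+l)\log(l+2)}.$$

*Then some Hermite expansion $f$ of degree at most $l$, with $\|f\|_2=1$, has $L^2$ distance at least $1/2$ from $\mathcal R_N$.*

*Proof.* After a rotation, each term is a function of one variable tensored with a translated Gaussian. Its Bargmann transform therefore has the form $B(\theta\cdot z)e^{a\cdot z}$, with $\theta,a\in\mathbf R^d$ and $B(\zeta)=\sum b_i\zeta^i$ entire. For $|\alpha|\le l$, the real part of its coefficient at $z^\alpha/\sqrt{\alpha!}$ is a polynomial of degree at most $l+1$ in $\theta$, $a$ and $\operatorname{Re}b_0,\dots,\operatorname{Re}b_l$.

An element of $\mathcal R_N$ thus involves $P=N(2d+l+1)$ real variables, and $P/D\le2c_0/\log(l+2)$. If $c_0$ is small, the real parts of the $D$ coefficients have at most $(4e(l+1)D/P)^P<e^{D/8}$ sign patterns.

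By Hoeffding's inequality, a uniformly random sign vector differs from a given pattern in fewer than $D/4$ places with probability at most $e^{-D/8}$. So some sign vector $(\varsigma_\alpha)$ differs from every pattern in at least $D/4$ places. Take $F=D^{-1/2}\sum_{|\alpha|\le l}\varsigma_\alpha z^\alpha/\sqrt{\alpha!}$. Each disagreement contributes at least $1/D$ to the squared distance. ∎

**Theorem 11 (Complexity in All Dimensions).** *Let $1\le p<2$ and $s>n$, and assume (2.2). There are $c,C,\varepsilon_0>0$ such that, for all $d\ge2$ and $0<\varepsilon\le\varepsilon_0$, with $k=\log(1/\varepsilon)$,*

$$c\,k\log(2+d/k)\le\log N(\varepsilon,d)\le C\,k\log(2+d/k).$$

*The lower bound remains true with $\mathcal R_N$ in place of $\Sigma_N(\mathbb D)$.*

*Proof.* *Upper bound.* Let $[f]_{p,s}\le1$. Choose $R=(C/\varepsilon)^{1/\theta}$ so that the first term in Lemma 9 is at most $\varepsilon/3$. Let $H$ be the approximant from Theorem 6 with accuracy $c\,\varepsilon R^{-n}$, so that the second term is at most $\varepsilon/3$. It has $J\le e^{Ck}$ centers and degree $l\le Ck$. By Lemma 2(i),

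$$\|H\|_{\mathcal K(\mathbb G)}^2\le Je^l\binom{d+l}l\le\exp\big(Ck\log(2+d/k)\big).$$

Also $\log R\le Ck$, and $\log d\le k\log(2+d/k)$ for $k\ge1$. Hence the third term is at most $\varepsilon/3$ for some $N$ with $\log N\le Ck\log(2+d/k)$.

*Lower bound.* Let $l$ be the largest integer with $C_1d\log(1+l/d)\le k/2$, where $C_1$ comes from Lemma 1. The function $l\mapsto d\log(1+l/d)$ has increments at most one. So, if $\varepsilon_0$ is small,

$$l\ge d\log(1+l/d)\ge ck.$$

In particular, $l$ exceeds any prescribed absolute constant. Since $d,l\ge2$, we have $D=\binom{d+l}l\ge(d+l)^2/4$. Lemma 10 therefore applies to every $N\le D^{1/4}$.

The function it provides satisfies $[f]_{p,s}\le e^{k/2}$, by Lemma 1. After normalization, its distance from $\mathcal R_N$ is at least $\frac12e^{-k/2}>\varepsilon$. As $\|\cdot\|_{\mathcal H^n}\ge\|\cdot\|_2$, we conclude that $N(\varepsilon,d)>D^{1/4}$. Finally,

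$$\log D\ge\max\{l\log(1+d/l),\ d\log(1+l/d)\}\ge c\,k\log(2+d/k).\qquad∎$$

For comparison with [2], we restate the case $p=1$ in the usual norms, with $\|f\|_{M^1_{1\otimes v_s}}=\|v_sV_gf\|_{L^1}$.

**Corollary 12 (Approximation for Feichtinger's Algebra).** *For $s>n$, $d\ge2$ and $N\ge1$,*

$$\inf_{f_N\in\Sigma_N(\mathbb D)}\|f-f_N\|_{W^{n,2}(\mathbf R^d)}\le C\,d^{n/2}\,N^{-c/\log d}\;2^{-d}\|f\|_{M^1_{1\otimes v_s}}.$$

*The factor $d^{n/2}N^{-c/\log d}$ cannot be replaced by $d^{\,b}N^{-\beta}$ for any fixed $b,\beta>0$.*

*Proof.* Theorem 11 gives $\log N(\varepsilon,d)\le C\log(1/\varepsilon)\log d$ for $\varepsilon\le\varepsilon_0$, and Proposition 4(i) gives $E_N(d)\le C$. Hence $E_N(d)\le CN^{-c/\log d}$. Now use $m_s\le v_s$ and $\|\cdot\|_{W^{n,2}}\le Cd^{n/2}\|\cdot\|_{\mathcal H^n}$.

Since $v_s\le d^{s/2}m_s$, the stronger estimate would give $N(\varepsilon,d)\le C(d/\varepsilon)^C$. This contradicts Theorem 11 for small fixed $\varepsilon$ and $d\to\infty$. ∎

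We now determine the leading constant for networks of polynomial width. Let $E_N^{\mathbb G}(d)$ be the supremum, over $[f]_p\le1$, of the $L^2$ distance from $f$ to $\Sigma_N(\mathbb G)$.

**Theorem 13 (Sharp Law for Polynomial Width).** *Let $1\le p<2$, $a>0$ and $N=\lfloor d^a\rfloor$.*

*(i) For Gabor atoms,*

$$\tfrac14(p/2)^{a/2}\le\liminf_{d\to\infty}E_N^{\mathbb G}(d)\le\limsup_{d\to\infty}E_N^{\mathbb G}(d)\le(p/2)^{a/2}.$$

*(ii) For modulation networks with $n=0<s$, there is $c>0$ independent of $a$ such that*

$$c\,(p/2)^{a/2}\le\liminf_{d\to\infty}E_N(d)\le\limsup_{d\to\infty}E_N(d)\le(p/2)^{a/2-1}.$$

*Consequently, in case (ii) and for $0<\varepsilon<1$,*

$$\frac{2\log(1/\varepsilon)}{\log(2/p)}-C\le\liminf_{d\to\infty}\frac{\log N(\varepsilon,d)}{\log d}\le\limsup_{d\to\infty}\frac{\log N(\varepsilon,d)}{\log d}\le\frac{2\log(1/\varepsilon)}{\log(2/p)}+2.$$

*Proof.* Put $l=\lfloor a\rfloor+2$. Since $l-1>a$, Lemma 10 applies for large $d$. By Lemma 1, its function satisfies $[f]_p\le\lambda^{l/2}\le2\lambda^{a/2}$ and $[f]_{p,s}\le C\lambda^{a/2}$. This gives both lower bounds.

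For the upper bound in (i), take $\nu=\lceil a\rceil-1<a$. Theorem 8 and (2.3) give, for every $\delta>0$,

$$E_N^{\mathbb G}(d)\le\lambda^{-\lceil a\rceil/2}+\delta+A(p,\nu,\delta)\,d^{\nu/2}N^{-1/2}.$$

The last term tends to zero as $d\to\infty$.

In (ii), the zero network suffices when $a\le2$. For $a>2$, take $\nu=\lceil a\rceil-3$. Theorem 8 and Lemma 9 give

$$E_N(d)\le CR^{-\theta}+\lambda^{1-\lceil a\rceil/2}+\delta+CA(p,\nu,\delta)\,R^2\,d^{(\nu+2)/2}N^{-1/2}.$$

Since $\nu+2<a$, we may let $d\to\infty$, and then $R\to\infty$ and $\delta\to0$. The last assertion follows by solving the two bounds in (ii) for $a$. ∎

**Remark 14.** The results concern the Gaussian spatial window and Hilbertian error norms. They assert that good networks exist and do not provide a training method. The constants in Theorems 6 and 11 can be computed from the proofs, whereas the proof of Theorem 8 gives no bound for $A$. We make no claim about the optimal exponent as $N\to\infty$ in a fixed dimension.

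## Appendix A. Proof of Lemma 3

Both $\Phi$ and the integral in the lemma are unchanged by a common rescaling of $X$ and $Z$. We may therefore work in $\mathbf R^m$, $m=2d$, with Lebesgue measure and with $Z$ standard normal. Let $\phi_w$ be the density of $w+Z$, and put $\Delta=\Phi(T)-\Phi(0)$. We must find $w$ with $\int\sqrt{\varrho\,\phi_w}\ge e^{-64\Delta/T^3}$.

Write $J(Y)$ for the Fisher information of $Y$, and $I(\cdot\,;\cdot)$ for mutual information. The logarithmic Sobolev inequality [16] states that, for $a>0$,

$$\delta_a(Y):=h(Y)-h(\sqrt aZ)+\tfrac12\big(aJ(Y)-m\big)\ge0.\tag{A.1}$$

*Step 1: Two derivatives.* For $t>0$, put $a=1+t$, $Y=X+\sqrt tZ$ and $J=J(Y)$. Let $\rho$ be the gradient of the logarithm of the density of $Y$, and put $v(y)=y+a\rho(y)$. Differentiating the Gaussian convolution gives

$$\mathbb E[X|Y]=Y+t\rho(Y),\qquad\nabla\rho(Y)=t^{-2}\operatorname{Cov}(X|Y)-t^{-1}\mathrm{Id}.$$

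Since $X$ is bounded, $\nabla v$ is bounded. It is also symmetric, and $\nabla v\ge-t^{-1}\mathrm{Id}$.

The classical heat flow identities (see [26]) are

$$\tfrac d{dt}h(Y)=\tfrac12J,\qquad \tfrac d{dt}J=-\mathbb E\|\nabla\rho(Y)\|_{\rm HS}^2,\qquad \mathbb E\operatorname{tr}\nabla\rho(Y)=-J.$$

They yield

$$\Phi'(t)=\delta_a(Y)\ge0,\qquad\Phi''(t)=-\frac1{2a}\mathbb E\|\nabla v(Y)\|_{\rm HS}^2.$$

Also $\Phi(0+)\ge\Phi(0)$, because $h(Y)\ge h(X)$. Hence $\Phi$ is nondecreasing.

By concavity, $\Phi'(T/2)\le2\Delta/T$. The mean value theorem then provides $t\in[T/2,T]$ with

$$\delta_a(Y)\le2\Delta/T,\qquad\mathbb E\|\nabla v(Y)\|_{\rm HS}^2\le16\Delta/T^2.$$

We fix this $t$.

*Step 2: A center that carries little information.* Let $L=v(Y)+Z'$, where $Z'$ is an independent standard normal vector. Decomposing a measure according to the gradient of its log-density is an idea found in [7, 3].

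Given $L$, the log-density of $Y$ has gradient $\rho(Y)+\nabla v(Y)Z'$ at the point $Y$. The average conditional Fisher information is therefore $J+\mathbb E\|\nabla v(Y)\|_{\rm HS}^2$. Applying (A.1) to the conditional laws and averaging gives

$$I(Y;L)\le\delta_a(Y)+\frac a2\,\mathbb E\|\nabla v(Y)\|_{\rm HS}^2\le18\Delta/T^2.$$

Put $W=\mathbb E[v(Y)|L]$ and $q=\mathbb E|v(Y)-W|^2$. Then $J(L)=\mathbb E\big|\mathbb E[Z'|L]\big|^2=m-q$. So $\delta_1(L)\ge0$ reads $q/2\le h(L)-h(Z')=I(Y;L)$. Together with the data processing inequality, this shows

$$q\le36\Delta/T^2,\qquad I(X;W)\le18\Delta/T^2.\tag{A.2}$$

*Step 3: Distance to the center.* We abbreviate $v=v(Y)$ and $\rho=\rho(Y)$. We have $\mathbb E[X|Y]=v-\rho$ and $\mathbb E\big|X-\mathbb E[X|Y]\big|^2=tm-t^2J$. Since $X$ and $W$ are conditionally independent given $Y$,

$$\mathbb E|X-W|^2=tm+(1-t^2)J+q-2\,\mathbb E\,\rho\cdot(v-W).$$

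As a function of $L$, the vector $W$ is smooth, with derivative $K=\operatorname{Cov}(v|L)\ge0$, and $\mathbb E\operatorname{tr}K=q$. For almost every fixed $Z'$, the field $v-W$ is therefore square integrable in $Y$ and has integrable divergence. Integration by parts in $Y$ gives

$$-\mathbb E\,\rho\cdot(v-W)=\mathbb E\operatorname{tr}\nabla v-\mathbb E\operatorname{tr}(K\nabla v)\le m-aJ+q/t.$$

Thus $\mathbb E|X-W|^2\le m+a(m-aJ)+(1+2/t)q$.

Since $\frac a2(m-aJ)=\Phi(t)-a\Phi'(t)\le\Phi(T)$, we obtain

$$\mathbb E\log\frac{\varrho(X)}{\phi_W(X)}=\tfrac12\big(\mathbb E|X-W|^2-m\big)-\Phi(0)\le\Delta+90\Delta/T^3.\tag{A.3}$$

*Step 4: Conclusion.* Let $\varrho_w$ be the conditional density of $X$ given $W=w$. By Jensen's inequality,

$$\mathbb E\int\sqrt{\varrho\,\phi_W}\ \ge\ \mathbb E\,\frac{\sqrt{\varrho(X)\phi_W(X)}}{\varrho_W(X)}\ \ge\ \exp\Big(-I(X;W)-\tfrac12\mathbb E\log\frac{\varrho(X)}{\phi_W(X)}\Big).$$

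By (A.2) and (A.3), the right side is at least $e^{-64\Delta/T^3}$. Some value $w$ of $W$ therefore has the required property. ∎
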